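# On the Failure of Line Searches in Fixed End-Point Problems of the Calculus of Variations

Claude

*Autonomous unpublished manuscript*

The gradient method for fixed end-point problems, taken in the metric $\int\eta'^2dx$, can stall when its steps are chosen by a line search. For the strongly convex integral $\int(\frac12y'^2+\frac14y'^4)dx$, exact line search leads to an arc that is not minimizing from a nonempty $C^3$-open set of initial estimates. For every coercive scalar integrand that behaves, with its derivatives, like $a(x,y)|y'|^q$, $q>2$, each of the usual line searches fails from some initial estimate of class $C^{1,\gamma}$. Newton's method for arc length fails in the same way. Sufficiently small constant steps succeed for regular superlinear integrands that satisfy the Tonelli–Morrey growth condition.

## 1. Introduction

This paper concerns iterative methods for minimizing

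$$I(y)=\int_0^1 f(x,y,y')\,dx \tag{1}$$

among arcs with prescribed end points. Stein [1] studied two such methods. One is Newton's method. The other is a gradient method, related to those of Kantorovich [2] and Curry [3], which is now called Sobolev gradient descent or preconditioned steepest descent.

Stein's convergence proof for the gradient method needs an upper bound on the second variation, uniform on each set $I\le\nu$. He left open the question of when such a bound holds. Essentially the same hypothesis underlies the modern theory. It is condition (L5) of Feng, Salgado, Wang, and Wise [5], who note that it can fail if the metric is too weak.

One might expect a line search to make the hypothesis unnecessary. Every estimate is smooth, every step decreases $I$, and in finite dimensions strong convexity and smoothness would then force convergence. We show that this expectation is false.

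Section 2 describes the methods, together with a class of step rules containing the exact, Armijo, Goldstein, and Wolfe searches. Sections 3, 4, and 5 show that a suitable narrow peak in $y'$ is reproduced by each step, higher and narrower than before. In section 6 we conclude that, for all integrands of power growth $q>2$ in the sense of condition (G) below, every such rule can converge to an arc that is not an extremal (theorem 1). Stein's hypothesis fails for all these integrands. The same argument shows that Newton's method with a line search can fail to find the straight line between two points (theorem 2). The initial estimates in these two theorems are only of class $C^{1,\gamma}$, and no stability under perturbation is asserted.

Section 7 shows, by an elementary argument, that small constant steps do work for regular superlinear integrands satisfying a standard growth condition (theorem 3). The failure therefore comes from the choice of step.

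Sections 8 and 9 show that the failure can be stable and needs no lack of smoothness. For $f=\frac12y'^2+\frac14y'^4$, steepest descent with exact line search fails on a $C^3$-open set of initial estimates. This set contains polynomials and is dense in the norm $\|y'\|_4$ (theorem 4).

The counterexamples previously known to us are finite dimensional and of other kinds. Asl and Overton [7] obtain stable false convergence for a nonsmooth convex function. Bolte and Pauwels [8] construct smooth convex functions on which exact line search fails to single out one of many minimizers. Jarre and Toint [9] construct strictly convex functions that defeat Newton's method with a line search. Here the integrands are the ordinary ones, and only the initial estimate is chosen. There is no conflict with convergence theorems on a fixed finite element space, such as [6], since the peak becomes narrower than any mesh.

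The fact that an explicit step with a superlinear coefficient overshoots on a set of small measure is familiar from Hutzenthaler, Jentzen, and Kloeden [10], where the step is fixed in advance. The problem here is to control a step that reacts to the overshoot.

## 2. Description of the Methods

Arcs are real valued, except in section 7. We write $p=y'$, and $\|\cdot\|_q$ denotes the norm of $L^q(0,1)$. Both methods have the form

$$y^{(k+1)}=y^{(k)}-\alpha_k\eta^{(k)},\qquad p_{k+1}=p_k-\alpha_kD_k, \tag{2}$$

where $\eta(0)=\eta(1)=0$ and $D=\eta'$. We put $\varphi(\alpha)=I(y-\alpha\eta)$.

In the *gradient method*,

$$D=f_p(x,y,p)-\mu(x),\qquad \mu(x)=\int_0^xf_y\,dt+\text{const},\qquad \int_0^1D\,dx=0. \tag{3}$$

Thus $\eta$ is the function $T(x;y)$ of [1]. Integration by parts gives $\varphi'(0)=-\int D^2dx$. An arc is an *extremal* if $D=0$ almost everywhere.

In *Newton's method*, $-\eta$ minimizes the second order expansion of $I$. We use it only for the length integrand $F(p)=\sqrt{1+p^2}$ and for arcs that are *symmetric*, that is, $y(1-x)=y(x)$. Here $D=(F'(p)-c)/F''(p)$, and symmetry gives $c=0$. Hence

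$$D=p^3+p, \tag{4}$$

and the next estimate is again symmetric.

**Definition 1.** Let $0<\theta<1$, and put

$$\beta_k=\inf\{\beta>0:\varphi_k'(\beta)\ge(1-\theta)\varphi_k'(0)\}.$$

The steps $\alpha_k$ form a *$\theta$-search* if

$$\varphi_k(\alpha_k)\le\varphi_k(0),\qquad \alpha_k\ge\theta\min\{1,\alpha_0,\dots,\alpha_{k-1},\beta_k\}. \tag{5}$$

Each of the usual rules (see [4, ch. 3]), with fixed parameters, is a $\theta$-search for some $\theta$. For small $\theta$, an exact step or a Wolfe step is at least $\beta_k$. By the law of the mean, so is a Goldstein step, and so is any trial step rejected by Armijo's test. This covers backtracking from a fixed trial step or from a fixed multiple of the preceding step.

The integrands for which we study the gradient method in sections 3 to 6 are the following.

**(G).** *For some $q>2$,*

$$f=\frac1q\,a(x,y)|p|^q+f_1(x,y,p),$$

*where $a>0$ and $f_1$ are of class $C^2$. There is a $\sigma\in(0,1]$ such that, for bounded $y$, each partial derivative of $f_1$ of order $0$, $1$, or $2$ that involves $i$ differentiations in $p$ is $O((1+|p|)^{q-i-\sigma})$. Finally, $f\ge c|p|^q-C(1+|y|)$ with $c>0$.*

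Examples are $(1+p^2)^{q/2}$ and $|p|^q/q-g(x)y$ with $g$ of class $C^2$. Under (G), $I$ is continuous with respect to $\|p\|_q$, and so is $D$ as an element of $L^1$. The extremals joining two given points therefore form a closed set in that norm.

## 3. Preliminaries

We treat the two methods together, using the following notation.

| Method | $q$ | $m$ | $\tau$ | $K$ |
|---|---|---|---|---|
| Gradient | as in (G) | $q-1$ | $\dfrac{\log((m+1)/2)}{m(m-1)}$ | $[0,1]$ |
| Newton | $1$ | $3$ | $1/3$ | $[0,\frac12]$ |

In both cases $\delta=m-1$ and $s=q+\delta$. For Newton's method we put $\sigma=1$.

**Lemma 1.** *In both cases $\tau\le1/s<m\tau$ and $q\delta\tau<\log m<s\delta\tau$.*

For Newton's method this is immediate. For the gradient method $s=2m$, and the first pair of inequalities follows from $\delta/(2+\delta)<\log(1+\delta/2)\le\delta/2$. The second pair reads

$$\frac{m+1}{m}\log\frac{m+1}{2}<\log m<2\log\frac{m+1}2 .$$

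It follows from the strict convexity of $x\log x$ and from $(m+1)^2>4m$.

By lemma 1 we may fix $t_0$, $t_1$, and $d>0$ so that, with $\tau_\pm=\tau\pm d$,

$$\max(1/s,\tau_+)<t_1<t_0<m\tau_-,\qquad q\delta\tau_+<\log m<s\delta\tau_-. \tag{6}$$

We also fix $\theta$ and an arc $z$ of class $C^2$, symmetric in the case of Newton's method. All arcs have the end points of $z$, and $\nu=I(z)+1$.

Two large parameters, $A$ and $M$, will occur. Through section 6, *all assertions are made for sufficiently large $A$, and for $M$ larger than a bound depending on $A$*. Positive constants $c,C$ are independent of $A$ and $M$, while $c_A,C_A$ may depend on $A$. The sign $\asymp$ denotes two-sided bounds with constants $c,C$.

Let $x_0=1/4$. Given $\ell>0$, put $t=(|x-x_0|/\ell)^{1/A}$ and

$$b_j=\int_{-\infty}^{\infty}(Me^{-At})^jdx=2\Gamma(A+1)\,\ell M^j(jA)^{-A},\qquad b=b_s. \tag{7}$$

Under the probability measure proportional to $e^{-jAt}dx$, the variable $t$ has a gamma distribution with mean $1/j$ and variance $1/(j^2A)$. Hence, for fixed $j$ and $\epsilon>0$,

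$$\int_{|t-1/j|>\epsilon}(Me^{-At})^jdx\le Cb_j/A. \tag{8}$$

**Definition 2.** Put $W=1+|p|$ and $J=\{t\le t_0\}$. A continuous function $p$ has a *peak* $(M,\ell,\omega)$ if $J\subset K$ and the following conditions hold.

1. On $J$ we have $p=\pm Me^{-\psi}$, with one sign throughout, and $|\psi-At|\le t^2+\omega t$.
2. On $K\setminus J$ we have $W\le Me^{-At_1}$, and $\int_{K\setminus J}W^sdx\le A^{-1/2}b$.

The next four lemmas assume the following condition.

**(S).** *The arc $y$ is of class $C^1$, is symmetric in the case of Newton's method, and satisfies $I(y)\le\nu$. Its derivative has a peak with $\omega\le1$, $b\ge1$, and $M^q\ell\le1$.*

Under (S) we have $W\le CM$ on $K$. On $J$ we have $0\le\psi\le2At$ and $W\asymp|p|\asymp Me^{-At}$. By (8), for fixed $j\ge s$,

$$\int_JW^jdx\asymp b_j,\qquad \int_KW^sdx\asymp b. \tag{9}$$

**Lemma 2.** *We have $|D|\le CW^m$ on $K$. On $J$ we have $|D|\asymp W^m$ and*

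$$D=a_0|p|^\delta p+E,\qquad |E(x_0)|\le C_AM^{m-\sigma},\qquad |E(x)-E(x_0)|\le C_AM^{m-\sigma}t,$$

*where $a_0\asymp1$ is a constant.*

For Newton's method take $a_0=1$ and $E=p$, and note that $|p(x)-p(x_0)|\le M\psi\le2AMt$.

For the gradient method, (G) and $I(y)\le\nu$ bound $\|p\|_q$ and $\max|y|$. They therefore bound $\mu$ and $\eta$, and the estimates for $|D|$ follow. Take $a_0=a(x_0,y(x_0))$, so that

$$E=(a(x,y(x))-a_0)|p|^\delta p+f_{1p}(x,y,p)-\mu .$$

The bound for $E(x_0)$ is part of (G). Between $x_0$ and $x$, the change of the argument $p$ alters $f_{1p}$ by at most $C_AM^{m-1-\sigma}\cdot Mt$. Since $|y'|\le M$ and $|\mu'|\le CM^q$ on $J$, all other changes in $E$ are at most

$$CM^q|x-x_0|\le C_AM^q\ell t\le C_At.$$

This proves the lemma.

## 4. A Lemma Concerning Peaks

Put

$$\alpha^\pm=M^{-\delta}e^{\delta A\tau_\pm}. \tag{10}$$

We show here that every step between these widely separated bounds reproduces the peak. In the next section we show that a line search must choose such a step.

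**Lemma 3.** *If $\alpha^-\le\alpha\le\alpha^+$, then $\tilde p=p-\alpha D$ has a peak $(\tilde M,\tilde\ell,\tilde\omega)$ with*

$$\tilde M\ge AM,\qquad \tilde b\ge2b,\qquad \tilde M^q\tilde\ell\le\tfrac12M^q\ell,\qquad \tilde\omega=\omega+C_AM^{-\sigma}. \tag{11}$$

*Furthermore, $\|\tilde p-p\|_q^q\le C_AM^q\ell$.*

Suppose that $p>0$ on $J$; the other case is the same. Put $U=\alpha a_0M^\delta$, so that $ce^{\delta A\tau_-}\le U\le Ce^{\delta A\tau_+}$. On $J$,

$$\tilde p=-MU\left[Z(\psi)+\frac{E}{a_0M^m}\right],\qquad Z(\psi)=e^{-m\psi}-U^{-1}e^{-\psi}. \tag{12}$$

Let $G(\psi)=\log(Z(0)/Z(\psi))$ and $u=Ue^{-\delta\psi}$. Where $u>1$,

$$G'=m+\frac{\delta}{u-1},\qquad G''=\frac{\delta^2u}{(u-1)^2}.$$

Define

$$\tilde M=|\tilde p(x_0)|,\qquad \Lambda=G'(0),\qquad \tilde\ell=\Lambda^{-A}\ell .$$

Then $\tilde t=\Lambda t$ and $\tilde M\asymp MU$. Since $0<\Lambda-m\le Ce^{-cA}$, we also have $\tilde\ell\asymp m^{-A}\ell$. Consequently

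$$\frac{\tilde b}{b}\ge ce^{A(s\delta\tau_--\log m)},\qquad \frac{\tilde M^q\tilde\ell}{M^q\ell}\le Ce^{A(q\delta\tau_+-\log m)}. \tag{13}$$

By (6), the three inequalities in (11) hold.

We next verify condition 1 of definition 2. On $\tilde J$ we have $t\le t_0/m<\tau_-$, so that $u\ge ce^{cA}$. Hence

$$|G(\psi)-\Lambda\psi|\le CA^2e^{-cA}t^2 .$$

Also $Z(\psi)\ge c_A$ and $|Z(\psi)-Z(0)|\le C_At$ there. By (12) and lemma 2, $\tilde p=-\tilde Me^{-\tilde\psi}$ with $|\tilde\psi-G(\psi)|\le C_AM^{-\sigma}t$. Therefore

$$|\tilde\psi-A\tilde t|\le(\Lambda+CA^2e^{-cA})t^2+(\Lambda\omega+C_AM^{-\sigma})t\le\tilde t^2+\tilde\omega\tilde t,$$

because $\Lambda^2-\Lambda\ge m^2-m>0$.

It remains to verify condition 2. Outside $J$,

$$\alpha|D|\le C\alpha^+W^m\le Ce^{\delta A(\tau_+-t_1)}W\le W.$$

Thus everywhere on $K$,

$$\tilde W\le2W+C\tilde Me^{-mAt}. \tag{14}$$

Outside $\tilde J$ we have $t>t_0/\Lambda$, and (14) gives

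$$\tilde W/\tilde M\le Ce^{-A(t_1+\delta\tau_-)}+Ce^{-A(t_0/\Lambda+\delta\tau_-)}+Ce^{-Amt_0/\Lambda}.$$

As $A\to\infty$, the three coefficients of $-A$ tend to limits greater than $t_1$. For the second this follows from $\tau_->t_0/m$. Hence $\tilde W\le\tilde Me^{-At_1}$ outside $\tilde J$.

Since $t_0/m>1/(sm)$, we may apply (8) with $j=sm$ to the last term of (14). With (9) and (13) this gives

$$\int_{K\setminus\tilde J}\tilde W^sdx\le Cb+C\tilde b/A\le A^{-1/2}\tilde b .$$

Finally, $qm\ge s$, and so

$$\|\alpha D\|_q^q\le C(\alpha^+)^qM^{qm-s}b\le C_AM^q\ell.$$

This proves lemma 3.

## 5. The Length of the Step

Let $\beta$ denote the number associated with $y$ in definition 1.

**Lemma 4.** *For the gradient method,*

$$\theta\beta\ge\alpha^-,\qquad \varphi(\alpha)>\varphi(0)\quad\text{for all }\alpha\ge\alpha^+. \tag{15}$$

Put $\alpha_*=M^{-\delta}e^{\delta A\tau}\le1$. The definition of $\tau$ and (7) give $b_{qm}=\alpha_*^{-m}b$. Since $qm=s+m\delta$ and $t_1>\tau$,

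$$\int_{K\setminus J}W^{qm}dx\le(Me^{-At_1})^{m\delta}b\le\alpha_*^{-m}b.$$

By (9) and lemma 2, therefore,

$$\int D^2dx\asymp b,\qquad \int|D|^qdx\asymp\int W^{qm}dx\asymp\alpha_*^{-m}b. \tag{16}$$

First let $0\le\alpha\le\alpha_*$, and put $V=W+\alpha|D|$. Then $V\le CW(1+\alpha_*W^\delta)\le CW^m$. The functions $y$ and $\eta$ are bounded, so (G) gives

$$|\varphi''(\alpha)|\le C\int(V^\delta W^{2m}+V^mW^m+V^{m+1})\,dx\le C\int V^\delta W^{2m}dx .$$

Now $\alpha_*V^\delta\le C(1+\alpha_*^mW^{m\delta})$. Hence $|\varphi''|\le Cb/\alpha_*$ by (9) and (16). As $-\varphi'(0)\asymp b$, it follows that $\beta\ge c\alpha_*$.

Next suppose that $\alpha>0$ and $\varphi(\alpha)\le\varphi(0)$. Then $y-\alpha\eta$ lies in the set $I\le\nu$ and is bounded by a constant $C$. For bounded $y,\tilde y$ and every real $\xi$,

$$f(x,\tilde y,p-\xi)-f(x,y,p)\ge c|\xi|^q-CW^m|\xi|-CW^q|\tilde y-y|.$$

The last term accounts for replacing $y$ by $\tilde y$ with $p$ fixed. When $|\xi|$ exceeds a large multiple of $W$, the rest follows from the growth of $f$. Otherwise it follows from the bound on $f_p$ and from $|\xi|^q\le CW^m|\xi|$.

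Taking $\xi=\alpha D$ and $\tilde y=y-\alpha\eta$, and integrating, we find

$$0\ge c\alpha^{m+1}\alpha_*^{-m}b-C\alpha b-C\alpha .$$

Since $b\ge1$, this gives $\alpha\le C\alpha_*$. Both parts of (15) now follow from $\alpha^\pm=e^{\pm\delta Ad}\alpha_*$.

**Lemma 5.** *The inequalities (15) also hold for Newton's method.*

Let $\Sigma=\{|t-\frac13|\le d/2\}\subset J$. By (8) and definition 2,

$$\int_{K\setminus\Sigma}|D|\,dx\le CA^{-1/2}\int_\Sigma|D|\,dx. \tag{17}$$

If $\alpha\le\alpha^-/\theta$, then $\alpha(1+p^2)\le Ce^{-Ad}$ on $\Sigma$. There $p-\alpha D$ has the sign of $D$, and its modulus is at least $|p|/2\ge A$. Since $|F'|\le1$ and $F'(\pm\infty)=\pm1$, inequality (17) gives

$$-\varphi'(\alpha)=2\int_KF'(p-\alpha D)D\,dx>2(1-\theta)\int_K|D|\,dx\ge-(1-\theta)\varphi'(0).$$

Thus $\beta\ge\alpha^-/\theta$.

If $\alpha\ge\alpha^+$, then $\alpha(1+p^2)\ge ce^{Ad}$ on $\Sigma$. There

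$$F(p-\alpha D)-F(p)\ge\alpha|D|-2|p|-1\ge\tfrac12\alpha|D|.$$

Elsewhere this difference is at least $-\alpha|D|$. By (17), $\varphi(\alpha)>\varphi(0)$.

## 6. Convergence of the Estimates to an Arc That Is Not an Extremal

**Theorem 1.** *Let $f$ satisfy (G), let $z$ be of class $C^2$, and let $0<\theta<1$. There is a $\gamma>0$ such that, for each $\epsilon>0$, some arc $y^{(0)}$ of class $C^{1,\gamma}$ joining the end points of $z$ has the following property. For every $\theta$-search, the gradient method started at $y^{(0)}$ satisfies*

$$\|p_0-z'\|_q+\sum_{k}\|p_{k+1}-p_k\|_q<\epsilon,\qquad \sum_k\alpha_k<\infty,\qquad \max|p_k|\to\infty, \tag{18}$$

*and $\int D_k^2dx\to\infty$. In particular, if $z$ is not an extremal and $\epsilon$ is small, the estimates converge in the norm $\|y'\|_q$ to an arc that is not an extremal.*

**Theorem 2.** *Let $f=\sqrt{1+y'^2}$, let $z$ be symmetric and of class $C^2$, and let $0<\theta<1$. There is a $\gamma>0$ such that, for each $\epsilon>0$, Newton's method started at a suitable symmetric arc of class $C^{1,\gamma}$ joining the end points of $z$ satisfies (18), with $q=1$, for every $\theta$-search. If $\epsilon<\|z'\|_1$, the limit is not the straight line.*

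We prove the two theorems together. Fix a large $A$ and put $\gamma=1/A$. Given $M$, determine $\ell$ by requiring $b=A$ in (7). Then $M^q\ell=C_AM^{-\delta}$, which tends to zero as $M\to\infty$. Let $P(x)=Me^{-At}$, and take

$$p_0=z'+P-\int_0^1P\,dx\qquad\text{or}\qquad p_0(x)=z'(x)+P(x)-P(1-x),$$

for the gradient method and Newton's method respectively. The corresponding arc is of class $C^{1,\gamma}$ and has the required end points and symmetry. By (7), $\|p_0-z'\|_q\to0$, so that $I(y^{(0)})\le\nu$ for large $M$.

On $K$ we have $p_0=P+R$, where $|R|+|R'|\le C$ for large $M$. Put $M_0=M+R(x_0)$. On $J$,

$$\log(M_0/p_0)-At=\log\left(1+\frac{R(x_0)}M\right)-\log\left(1+\frac{R(x)e^{At}}M\right),$$

and the right side is at most $C_At/M$ in modulus. Outside $J$ we have $W\le C+Me^{-At_0}$, and $\int_{K\setminus J}W^sdx\le C$ by (8). Thus $p_0$ has a peak $(M_0,\ell,C_A/M)$, for which $b\ge A/2$, and (S) holds.

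Suppose that (S) holds at stage $k$ and that all earlier steps satisfied $\alpha_j^-\le\alpha_j\le\alpha_j^+$. By (11), $\alpha_k^-\le A^{-\delta}\alpha_j^-\le\theta\alpha_j$ for $j<k$. Also $\alpha_k^-\le\theta$ for large $M$. Hence (5) and (15) imply $\alpha_k^-\le\alpha_k\le\alpha_k^+$, and lemma 3 applies. Since

$$\omega_{k+1}\le C_A/M+C_AM_0^{-\sigma}\sum_jA^{-j\sigma}\le1,$$

condition (S) holds at stage $k+1$.

It follows that $M_k\ge A^kM_0$, that $\alpha_k\le C_AM_k^{-\delta}$, and that

$$\|p_{k+1}-p_k\|_q^q\le C_A2^{-k}M^{-\delta}.$$

This gives (18) for large $M$. For the gradient method, (11) and (16) give $\int D_k^2dx\ge c2^k$. The last statement of theorem 1 holds because the extremals form a closed set. Both theorems are proved.

The hypothesis of lemma 17 of [1], for a given $\nu$, is equivalent to the existence of positive constants $K_0,\alpha^*$ such that

$$\varphi(\alpha)\le\varphi(0)-\alpha(1-K_0\alpha)\int D^2dx\qquad\text{whenever } I(y)\le\nu,\ 0<\alpha\le\alpha^*. \tag{19}$$

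**Corollary 1.** *If $f$ satisfies (G), then (19) is false for every $\nu>\inf I$.*

To see this, choose $z$ with $I(z)<\nu$. For large $M$ the arc $y^{(0)}$ above satisfies $I\le\nu$, and $\alpha^+<\min(\alpha^*,1/K_0)$. Then (15) contradicts (19).

The restriction $q>2$ in theorem 1 cannot be dropped. If $f=(1+p^2)^{q/2}$ with $1\le q\le2$, then $f''$ is bounded, and an exact step lowers $I$ by at least $c\int D^2dx$. Thus in the family $(1+p^2)^{q/2}$, $q\ge1$, exact line search drives $\int D_k^2dx$ to zero from every $C^1$ initial estimate if and only if $q\le2$.

## 7. A Convergence Theorem for Small Steps

Although (19) fails, the method can be justified for small steps by bounding the slopes of the estimates. In this section $y$ may have any finite number of components. We assume that $f$ is of class $C^2$, that $f_{pp}$ is positive definite, and that

$$f\ge\Theta(|p|)-C(1+|y|),\qquad |f_y|+|f_p|\le C_Y(1+|f|)\quad\text{for }|y|\le Y. \tag{20}$$

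Here $\Theta\ge0$, $\Theta(t)/t\to\infty$, and $Y$ is arbitrary. The second inequality is the Tonelli–Morrey condition (see [11]). Condition (G) implies (20).

**Theorem 3.** *Under these assumptions, for each $y^{(0)}$ of class $C^1$ there is an $\alpha^*>0$ with the following property. If $0<\bar\alpha\le\alpha_k\le\alpha^*$, the estimates of the gradient method are relatively compact in $C^1$, and all their cluster points are extremals. If $f$ is also convex in $(y,p)$, the estimates converge in $C^1$ to the unique minimizing arc.*

On the set $I\le I(y^{(0)})$, condition (20) bounds in turn $\int|p|$, $\max|y|$, $\int|f|$, and $\max|\mu|$. By convexity in $p$, we have $p\cdot f_p\ge f(x,y,p)-f(x,y,0)$. Hence there is an $R\ge\max(1,\max|p_0|)$ such that, for arcs in this set, $p\cdot D\ge1$ wherever $|p|\ge R$.

Suppose that such an arc satisfies $|p|\le R+1$. Then $|D|\le C_1$ for a fixed $C_1$. Let $\alpha\le\min(1/C_1,2/C_1^2)$. Where $|p|\le R$, we have $|p-\alpha D|\le R+1$. Elsewhere,

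$$|p-\alpha D|^2\le|p|^2-2\alpha+\alpha^2C_1^2\le|p|^2 .$$

The bound $R+1$ is therefore preserved. Under this bound $|\varphi''|\le C_2\int|D|^2dx$, so a step $\alpha\le1/C_2$ lowers $I$ by at least $\frac12\alpha\int|D|^2dx$. By induction, $|p_k|\le R+1$ for all $k$, and $\sum\int|D_k|^2dx<\infty$.

On the compact set now in question, the eigenvalues of $f_{pp}$ lie in an interval $[\lambda,\lambda']$ with $\lambda>0$. Moreover, $y^{(k)}$ and $\mu_k$ are uniformly Lipschitz. If also $\alpha^*\le1/\lambda'$, then

$$|p_{k+1}(x)-p_{k+1}(\bar x)|\le(1-\alpha_k\lambda)|p_k(x)-p_k(\bar x)|+C\alpha_k|x-\bar x|.$$

Thus $|p_k(x)-p_k(\bar x)|$ never exceeds the larger of $|p_0(x)-p_0(\bar x)|$ and $C|x-\bar x|/\lambda$. Ascoli's theorem gives compactness, and $D=0$ at every cluster point.

If $f$ is convex, every extremal is minimizing. The second variation vanishes on the difference $\eta$ of two minimizing arcs. Therefore $f_{pp}\eta'+f_{py}\eta=0$, and $\eta(0)=0$ gives $\eta=0$. This completes the proof.

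There is no conflict with theorem 1. Here the step is chosen after the initial estimate, whereas there the rule was fixed first.

## 8. Exact Line Search for a Quartic Integrand

From now on

$$f=\tfrac12p^2+\tfrac14p^4,\qquad g(p)=p^3+p,\qquad D=g(p)-\int_0^1g(p)\,dx,$$

and the step is the unique minimizer of the strictly convex function $\varphi$. The minimizing arc is the straight line. The notation of sections 3 to 6 is no longer in force.

A smooth maximum provides no large parameter like $A$. We replace the asymptotic argument by an explicit set of inequalities that is preserved by each step.

**Definition 3.** Let $\epsilon_0=10^{-4}$. A continuous function $p$ has a *cap* $(M,\ell,J)$ if the following conditions hold.

1. The set $J\subset[0,1]$ has measure at most $10\ell$. On it $p=\pm Mw$, with one sign throughout and $0<w\le1$.
2. The distribution of $w$ under Lebesgue measure on $J$ has a density $n(w)$ such that
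$$\frac{n(w)\sqrt{1-w}}{\sqrt2\,\ell}\le\frac{1+\epsilon_0}{w}\quad(0<w<1),\qquad \frac{n(w)\sqrt{1-w}}{\sqrt2\,\ell}\ge1-\epsilon_0\quad(\tfrac12<w<1). \tag{21}$$
3. With $S=\ell M^6$, $B=\int_{J^c}D^2dx$, $H=\int_{J^c}p^2D^2dx$, $X=B/S$, and $L=(B/\ell)^{1/3}=M^2X^{1/3}$,
$$0.233\le X\le3.08,\qquad p^2\le L/4\ \text{ on }J^c,\qquad H\le0.003\,LB. \tag{22}$$

In the next two lemmas we assume that $I(y)\le\nu$, that $p$ has a cap, and that $L$ exceeds a bound depending only on $\nu$. The symbols $o$ and $O$ refer to $L\to\infty$, or equivalently $M\to\infty$, and are uniform over all such arcs.

**Lemma 6.** *The exact step is $\alpha=(1+\rho)/M^2$ with $0.75<\rho<1.72$.*

Consider any $\rho\in[0.75,1.72]$, and put

$$U=1+\rho,\qquad r=\rho/U,\qquad \alpha=U/M^2,\qquad u=\alpha p^2 .$$

Then $3/7\le r<0.633$. Since $X^{1/3}<1.455$, we have $u<1$ on $J^c$, and $|p|\le M$ everywhere. The mean of $g(p)$ is bounded in terms of $\nu$. Hence

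$$\tilde p=p-\alpha D=(1-u)p+O(1/M), \tag{23}$$

$$g(\tilde p)-g(p)=-\alpha D\,(p^2+p\tilde p+\tilde p^2+1)=\big[(1-u)^3-1+o(1)\big]D .$$

By the middle expression and the bound on $\|p\|_4$, the mean of $g$ changes by $O(\alpha\|D\|_2)$. On $J$ we have $D^2=M^6(w^6+o(1))$, so that $\|D\|_2^2=O(S)$. The direction $\tilde D$ belonging to $\tilde p$ therefore satisfies

$$\|\tilde D-(1-u)^3D\|_2^2=o(S). \tag{24}$$

Consequently

$$-\varphi'(\alpha)=\int\tilde DD\,dx=P+Q-N+o(S), \tag{25}$$

where $P$, $Q$, and $N$ are the integrals of $|1-u|^3D^2$ over $J^c$, $J\cap\{u\le1\}$, and $J\cap\{u>1\}$, respectively. We estimate them in turn.

From $(1-u)^3\ge1-3u$ and (22),

$$B\ge P\ge(1-0.009\,UX^{1/3})B\ge0.9643\,B. \tag{26}$$

On $J$ put $v=1-w^2$. By (21) and the inequalities $\sqrt w\le(1+w)/2\le1$, the density of $v$ lies between

$$(1-\epsilon_0)\,\ell v^{-1/2}(1-v)^{-3/8}\qquad\text{and}\qquad(1+\epsilon_0)\,\ell v^{-1/2}(1-v)^{-1},$$

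the lower bound being valid for $v<3/4$. The condition $u\le1$ means $v\ge r$. Thus

$$\int_{J\cap\{u\le1\}}w^{2i}(1-u)^jdx\le(1+\epsilon_0)\,\ell r^{-1/2}U^{-i}\int_0^1u^{i-1}(1-u)^jdu .$$

For $(i,j)=(3,3)$ and $(4,8)$ the last integral equals $1/60$ and $1/1980$. It follows that

$$Q\le0.0048\,S,\qquad \int_{J\cap\{u\le1\}}(1-u)^8p^2D^2dx\le8.3\cdot10^{-5}M^2S. \tag{27}$$

To estimate $N$, use $u-1=\rho(1-v/r)$ and $(1-v)^{21/8}\ge(1-v)(1-\frac{13}8v)$. The weight $v^{-1/2}(1-v/r)^3$ on $(0,r)$ has mass $\frac{32}{35}\sqrt r$. After normalization its first two moments are $r/9$ and $r^2/33$. Hence

$$(1-\epsilon_0)N_--o(1)\le N/S\le(1+\epsilon_0)N_++o(1), \tag{28}$$

where

$$N_\pm=\tfrac{32}{35}\rho^3\sqrt r\,\pi_\pm(r),\qquad \pi_+=1-\frac{2r}9+\frac{r^2}{33},\qquad \pi_-=1-\frac{7r}{24}+\frac{13r^2}{264}.$$

At $\rho=0.75$ we have $N_+<0.2299$, while (26) gives

$$P/S\ge X(1-0.01575X^{1/3})>0.2307.$$

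Thus $\varphi'<0$ there. At $\rho=1.72$ we have $N_->3.09$, while $(P+Q)/S\le3.0848$. Thus $\varphi'>0$ there, and lemma 6 follows.

**Lemma 7.** *After the exact step, $\tilde p$ has a cap with $\tilde L\ge1.23L$ and $\tilde B\le1.03B$. Moreover, $\alpha\le4/L$ and $\|\tilde p-p\|_4^4\le CB/L$.*

We keep the notation of the preceding proof. On $J$ we have $\tilde p=\mp\tilde Mh(w)$, where $\tilde M=(\rho+o(1))M$, $h(1)=1$, and $h$ is a cubic of the form

$$h(w)=(r^{-1}+o(1))\,w^3-(\rho^{-1}+o(1))\,w+o(1).$$

Its largest zero is $w_*=U^{-1/2}+o(1)>\frac12$, and $h$ is increasing and convex on $[w_*,1]$. Define

$$\Lambda=h'(1)=3+2/\rho+o(1),\qquad \tilde\ell=\ell/\sqrt\Lambda,\qquad \tilde J=\{x\in J:w>w_*\}.$$

Then $2.04<\sqrt\Lambda<2.39$. By (21), the measure of $\tilde J$ is at most $4(1+\epsilon_0)\ell<10\tilde\ell$. This is condition 1 of definition 3.

For condition 2, put $\tilde w=h(w)$ and $\kappa=(1-h(w))/(1-w)$. The new density satisfies

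$$\frac{\tilde n(\tilde w)\sqrt{1-\tilde w}}{\tilde\ell}=\frac{n(w)\sqrt{1-w}}{\ell}\cdot\frac{\sqrt{\kappa\Lambda}}{h'(w)}.$$

Convexity gives $h'(w)\le\kappa\le\Lambda$. The function $wh'-\Lambda h$ is concave on $[w_*,1]$, because $\Lambda>3$. It is positive at $w_*$ and zero at $1$, so it is nonnegative between them. Therefore

$$1\le\frac{\sqrt{\kappa\Lambda}}{h'(w)}\le\frac{\Lambda}{h'(w)}\le\frac w{\tilde w}.$$

Both inequalities (21) are thus preserved, with the same $\epsilon_0$.

We turn to condition 3. The sets $\tilde J$ and $\{u>1\}$ differ by a subset of $J$ of measure $o(\ell)$. By (24),

$$\tilde B=\int_{u\le1}(1-u)^6D^2dx+o(S).$$

The step is exact, so (25) gives $P+Q=N+o(S)$. Put $B_1=\int_{J^c}(1-u)^6D^2dx$. Schwarz's inequality and (26) give $B_1\ge P^2/B\ge0.9643P$. Hence

$$0.9643\,P-o(S)\le B_1-o(S)\le\tilde B\le P+Q+o(S). \tag{29}$$

By (26) and (27) we obtain $0.929B\le\tilde B\le1.03B$. It follows that

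$$\tilde L/L=(\sqrt\Lambda\,\tilde B/B)^{1/3}\ge1.23 .$$

Next, $\tilde X=\sqrt\Lambda\,\rho^{-6}\tilde B/S+o(1)$. Since $r(3+2/\rho)=2+r$,

$$N_\pm\sqrt{3+2/\rho}=\rho^3k_\pm(r),\qquad k_\pm(r)=\tfrac{32}{35}\sqrt{2+r}\,\pi_\pm(r).$$

The derivatives of $k_+$ and $k_-$ have the signs of

$$\tfrac19-\tfrac{14}{33}r+\tfrac5{33}r^2\qquad\text{and}\qquad-\tfrac16-\tfrac{127}{264}r+\tfrac{65}{264}r^2,$$

which are negative on our interval. Evaluation at its ends gives $(1+\epsilon_0)k_+<1.298$ and $(1-\epsilon_0)k_->1.238$.

Put $\zeta=\rho^{-3}$, so that $0.1965<\zeta<2.371$. From (27), (28), (29), and $P+Q=N+o(S)$,

$$0.9643\,\zeta\,(1.238-0.012\,\zeta)-o(1)\le\tilde X\le1.298\,\zeta+o(1).$$

Apart from the terms $o(1)$, both bounds increase with $\zeta$. The lower one exceeds $0.234$, and the upper one is less than $3.078$. This proves the first part of (22) for $\tilde p$.

By (23), on $J^c$ we have $\tilde p^2\le L/4+o(L)$. On $J\setminus\tilde J$ we have $u\le1+o(1)$, and so

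$$\tilde p^2\le\left(\tfrac4{27}+o(1)\right)M^2/U\le0.14L.$$

In either case $\tilde p^2\le\tilde L/4$, which is the second part.

On $J^c$ the quantity $(1-u)^6$ is a decreasing function of $p^2$. Chebyshev's inequality for oppositely ordered functions, applied with the measure $D^2dx$, gives

$$\int_{J^c}p^2(1-u)^6D^2dx\le HB_1/B\le0.003\,LB_1 .$$

Also $M^2S=LB\,X^{-4/3}\le7.52\,L\tilde B$. By (23), (24), (27), and (29),

$$\tilde H\le(0.003+7.52\cdot8.3\cdot10^{-5}+o(1))\,L\tilde B\le0.00365\,L\tilde B\le0.003\,\tilde L\tilde B .$$

This is the third part, so $\tilde p$ has a cap.

Finally, $\alpha=UX^{1/3}/L\le4/L$. Since $|D|\le CM^3$, we have $\|\alpha D\|_4^4\le CS/M^2\le CB/L$. This proves lemma 7.

## 9. An Open Set of Smooth Examples

**Theorem 4.** *Let $f=\frac12y'^2+\frac14y'^4$. Let $z$ be an arc of class $C^3$ that is not straight, and let $\epsilon>0$. Among the arcs of class $C^3$ joining the end points of $z$ there is a nonempty $C^3$-open set of initial estimates for which the gradient method with exact line search satisfies (18) with $q=4$. For small $\epsilon$ the estimates converge, in the norm $\|y'\|_4$, to an arc that is not an extremal, and*

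$$\lim_k I(y^{(k)})>\min I.$$

Let $D_z$ be the direction (3) at $z$, and put $B_z=\int D_z^2dx>0$. For large $M$ set

$$\ell=B_zM^{-6},\qquad \lambda=\sqrt2\,\ell,\qquad \xi=(x-\tfrac12)/\lambda .$$

Let $y_M$ be the arc with the given end points and with derivative

$$z'+Me^{-\xi^2}-\int_0^1Me^{-\xi^2}dx .$$

We consider all arcs with these end points whose $C^3$ distance from $y_M$ is less than $1/M$. For them $p=Me^{-\xi^2}+R$, where $R\to z'$ in $C^2$ as $M\to\infty$. This limit, and those below, are uniform over the arcs considered. In particular $\|p-z'\|_4\to0$, and $I(y)\le\nu=I(z)+1$ for large $M$.

Let $J=\{|\xi|\le3\}$ and $M_0=\max_Jp=M+O(1)$. We show that $(M_0,\ell,J)$ is a cap. The measure of $J$ is $6\lambda<10\ell$.

As a function of $\xi$, the quantity $\Psi=\log(M_0/p)$ tends to $\xi^2$ in $C^2[-3,3]$. It has a single zero, which is an interior minimum. Since $\Psi''\to2$ uniformly, the derivative of $\sqrt\Psi$ tends uniformly to $1$ in modulus on each side of that zero. The density of $w=e^{-\Psi}$ therefore satisfies

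$$n(w)\le\frac{(1+o(1))\lambda}{w\sqrt{-\log w}},$$

with asymptotic equality for $w>\frac12$. Now (21) follows from $1-w\le-\log w\le(1-w)/w$.

Expanding $g(p)$ and using $M^4\lambda\to0$, we find that $D-D_z-M^3e^{-3\xi^2}\to0$ in $L^2$. Furthermore,

$$\int_{J^c}M^6e^{-6\xi^2}dx\le\sqrt2\,B_z\int_{|\xi|>3}e^{-6\xi^2}d\xi<10^{-6}B_z .$$

Hence $0.9<X<1.1$ for large $M$. Outside $J$ we have $p^2\le(Me^{-9}+C)^2\le10^{-6}M^2$, which gives the remaining parts of (22).

Lemma 7 now applies at every step, because $I$ decreases and $L$ increases. It gives

$$L_k\ge1.23^kL_0,\qquad \alpha_k\le4/L_k,\qquad \|p_{k+1}-p_k\|_4^4\le C\left(\frac{1.03}{1.23}\right)^k\frac{B_z}{M^2}.$$

Since $M_k^2\ge L_k/1.455$, the statements (18) hold for large $M$. The straight line is the only extremal and the only minimizing arc. If $\epsilon$ is less than its distance from $z$, it is not the limit. The continuity of $I$ completes the proof.

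Polynomials with given end values are dense in the $C^3$ arcs with those end values, and the latter are dense in the norm $\|y'\|_4$. We therefore have the following consequence.

**Corollary 2.** *For this integrand and any end points, exact line search converges to an arc that is not minimizing from a $C^3$-open set of initial estimates that is dense in the norm $\|y'\|_4$. This set contains polynomials arbitrarily close in that norm to the minimizing line.*

When the initial estimate is a polynomial, so is every later estimate. The failure thus occurs within the class of polynomials, with every step computed exactly.
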